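# Minimax Regret Exponents for Cross-Epoch Rollout Allocation with Fixed Unknown Pass Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-epoch rollout allocation spends one budget on $M$ prompts over $K$ epochs. It values $n$ rollouts of a prompt with pass rate $p$ at $1-\exp(-\eta p(1-p)n)$. We determine the minimax regret when the pass rates are fixed but must be learned from the rollouts. We assume that $\eta\le1/4$, that the budget is at least $1/\eta$ per prompt, and that each epoch is planned from earlier epochs. Without a per-epoch cap, the regret per prompt is $\eta^{\alpha_K}$ up to a factor $O(\log(M/\eta))$, where
$$\alpha_K=\frac{2^K-2}{3\cdot2^{K-1}-1}=\frac25,\ \frac6{11},\ \frac{14}{23},\ \ldots\ \longrightarrow\ \frac23 .$$
Knowing the budget's dual price within a factor of two improves the exponent to $(2^K-2)/(3\cdot2^{K-1}-2)$. For fixed $K\ge3$, presetting the epoch quotas costs a polynomial factor when $M$ is bounded, and at most a logarithmic factor when $M\ge\eta^{-2}$. When the cap is twice the average group size, the rate is $\eta^{2/3}+1/K$ up to the same logarithm. With fixed group sizes and $\eta\propto1/K$, this gives the optimal rate $\widetilde\Theta(K^{-2/3})$. The previous guarantee was $O(K^{-1/2})$ plus an estimation-error term.

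## 1. Introduction

In reinforcement learning (RL) post-training, a prompt is useful when its rollouts contain both successes and failures. Zong et al. (2026a) turn this observation into a resource allocation problem. Each prompt has a saturating utility whose rate reflects its reward variance, and all epochs draw on one budget. Their scheduler, CERO, coordinates spending through a dual price. For fixed, known utilities they bound its total regret by $O(\sqrt K)$.

With known utilities, sorting the marginal values gives zero regret. Any limit on improving the guarantee must therefore come from learning the variances. The follow-up of Zong et al. (2026b) takes a step in this direction. With the temperature scaled to the horizon, it bounds the regret per prompt by $O(K^{-1/2}+\bar e_K)$, where $\bar e_K$ is the average error of the variance estimates. That error depends on the scheduler's own choices, and the theorem does not bound it. This leaves a question: how small can the regret be when the scheduler pays for its information and has only $K$ epochs in which to react?

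We answer this question for stationary binary rewards and budgets of at least $1/\eta$ per prompt, up to one logarithmic factor. There are three contributions.

First, we find the minimax exponent of the uncapped problem for every number of epochs, both with and without advance knowledge of the price. The two exponents differ for every $K\ge2$, so learning the single dual variable has a polynomial cost. Both lower bounds also hold under any cap that is at least twice the average group size.

Second, we determine the rate when the cap is exactly twice the average group size, as in the experiments of Zong et al. (2026a). In the scaling of Zong et al. (2026b), the optimal regret per prompt is $\widetilde\Theta(K^{-2/3})$, with no assumption on estimation error.

Third, we compare a shared budget with the best quotas fixed in advance, again without a cap. For fixed $K\ge3$, sharing improves the exponent when the number of prompts is bounded. With at least $\eta^{-2}$ prompts, preset quotas attain the same exponent as a shared budget.

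### 1.1. Related Works

**RL Rollout Optimization.** Knapsack RL (Li et al. 2025) and VIP (Nguyen et al. 2026) divide a batch budget according to estimated prompt values. Wang et al. (2026) and Kim et al. (2026) use a pilot phase followed by an allocation phase. The closest works are the two CERO papers, whose objective we adopt. The bounds of Zong et al. (2026b) are pathwise and also cover drift and a per-round capacity. Ours hold in expectation for stationary rewards, and they include the cost of estimation.

**Batched and Rotting Bandits.** Perchet et al. (2016) and Gao et al. (2019) established the rate $T^{1/(2-2^{1-K})}$, up to logarithms, for bandits with horizon $T$ and $K$ batches. In that problem, static and adaptive batch sizes have the same exponent. Our square-root recursion and our chain of lower-bound events are adapted from these papers. Jiang and Ma (2025) show that an unknown margin parameter has a polynomial cost in batched nonparametric bandits. The unknown price plays a comparable role here. Decreasing marginal values also appear in rotting bandits (Levine et al. 2017, Seznec et al. 2019), where the decay is arbitrary and the marginal rewards themselves are observed with noise.

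**Online Resource Allocation.** Learning a dual price from an initial sample is a standard technique (Devanur and Hayes 2009). Our screening step follows successive accepts and rejects (Bubeck et al. 2013). We charge each decision for the decrease it causes in the best attainable value, as in the compensated coupling of Vera and Banerjee (2021). A cube-root balance between estimation and allocation also occurs in stratified sampling (Carpentier and Munos 2012).

## 2. Problem Formulation

There are $M$ prompts, $K$ epochs, and a budget of $B=Mb$ rollouts, where $b$ is an integer. The average group size is $N=b/K$. Prompt $i$ has an unknown pass rate $p_i\in[0,1]$. Its outcomes are i.i.d. Bernoulli$(p_i)$ and independent of those of other prompts. Its utility is
$$U_i(n)=1-e^{-c_in},\qquad c_i=\eta q_i,\qquad q_i=p_i(1-p_i).$$

At the start of epoch $k$, a scheduler chooses integers $0\le N_{i,k}\le N_{\max}$ using the outcomes of earlier epochs and a random seed. CERO has this form. We allow $N_{\max}=\infty$. The totals $n_i=\sum_kN_{i,k}$ must satisfy $\sum_in_i\le B$ on every sample path.

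Let $\mathsf{ALG}=\sum_iU_i(n_i)$, and let $\mathsf{OPT}$ be its maximum over feasible allocations when $p$ is known. Then $\operatorname{Reg}=\mathsf{OPT}-\mathsf{ALG}$ lies in $[0,M]$. The minimax regret per prompt is
$$\mathcal R=\frac1M\inf_{\text{schedulers}}\ \sup_{p\in[0,1]^M}\mathbb E[\operatorname{Reg}].$$

**Assumption 1.** $M,K\ge2$, $\ 0<\eta\le1/4$, $\ \eta b\ge1$, and $N_{\max}\ge2N$.

We write $L=\ln(M/\eta)$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

### 2.1. Problem Reformulation

Call the $j$-th rollout of prompt $i$ a *unit* with *index* $j$, for $1\le j\le KN_{\max}$. Its value is $d_{ij}=d(c_i,j)$, where $d(c,j)=(1-e^{-c})e^{-c(j-1)}$. We have
$$ce^{-cj}\le d(c,j)\le ce^{-c(j-1)},\qquad \sum_jd(c,j)\le1. \tag{1}$$
Values are nonincreasing in $j$, so $\mathsf{OPT}$ is the sum of the $B$ largest values. The *price* $\mu$ is the $B$-th largest value. By (1), $\mu\le1/b$.

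Let $\nu$ lie between the $(B+1)$-th and the $B$-th largest values. Then $\mathsf{OPT}=\nu B+\sum_{i,j}(d_{ij}-\nu)^+$. Subtracting $\mathsf{ALG}$ gives
$$\operatorname{Reg}=\nu\Big(B-\sum_in_i\Big)+\sum_i\Lambda_i,\qquad \Lambda_i=\sum_{j\le n_i}(\nu-d_{ij})^++\sum_{j>n_i}(d_{ij}-\nu)^+ . \tag{2}$$

We also study two variants of $\mathcal R$.

- In $\mathcal R^{\rm price}$, the scheduler receives a hint $\tilde\mu\in[\mu/2,2\mu]$ before epoch 1. The supremum is over $p$ and all valid hints.
- In $\mathcal R^{\rm preset}$, the scheduler fixes deterministic quotas $Q_1+\dots+Q_K=B$ before seeing data. It may spend at most $Q_k$ in epoch $k$, divided adaptively among the prompts.

## 3. Informativeness Estimation

For even $\ell$, split the first $\ell$ outcomes of prompt $i$ into consecutive pairs. Let $Z_i(\ell)$ count the pairs containing one success and one failure, and set $\hat c_i(\ell)=\eta Z_i(\ell)/\ell$. We compare units through their *roots* $r_{ij}=\sqrt{d_{ij}}$, estimated by $\hat r_{ij}(\ell)=\sqrt{d(\hat c_i(\ell),j)}$. On this scale, one confidence width serves all pass rates and all indices.

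Fix a positive even integer $g$. A *level* is a number $g2^t$ with $t\in\{0,1,\dots\}$. Let $\lceil x\rceil_g$ be the smallest level that is at least $x$, so $\lceil x\rceil_g\le2x+g$. Put $\kappa=3\eta L$, and note that $\kappa\ge6\eta$.

**Lemma 1.** Let $\mathcal E$ be the event that $|\hat r_{ij}(\ell)-r_{ij}|\le\sqrt{\kappa/\ell}$ for all units $(i,j)$ and all levels $\ell\in[\eta b,B]$. Then $\Pr(\mathcal E)\ge1-\eta$.

The proof is in Appendix B.

### 3.1. Theoretical Motivation

This subsection gives intuition only and is not used in the proofs.

A prompt with $c_i=(1+\Delta)\mu$ should receive about $\Delta/\mu$ rollouts, for a net gain of order $\Delta^2$. Distinguishing it from a prompt with $c_i=(1-\Delta)\mu$ takes about $\eta/(\mu\Delta^2)$ rollouts. The two counts agree at $\Delta=\eta^{1/3}$, which explains the limiting rate $\eta^{2/3}$.

Now suppose the target regret is $\rho$. A scheduler that knows the price can afford $\rho/\mu$ rollouts per prompt in the first epoch. One that does not must allow for $\mu\approx1/b$, and so can afford only $\rho b$. The hardest instances have $\mu\approx\sqrt\rho/b$. On them the first sample is too small by a factor $\sqrt\rho$, and each later epoch only takes the square root of this deficit.

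## 4. Online Rollout Allocation Algorithm

The algorithm runs in $J\ge2$ stages. It maintains a set $A$ of accepted units and a set $O$ of open units. Accepted units will be generated, and $S=B-|A|$ is the uncommitted budget.

**Screening and exploration.** Each stage accepts the units that are clearly above the estimated price and rejects those that are clearly below it. It then raises the undecided prompts to a common level.

> **Algorithm 1 (Screen and Level).**
>
> Stage 1: accept all units with index at most $\ell_1$. All other units are open.
>
> For stages $k=2,\dots,J$, stopping as soon as $|A|=B$:
>
> 1. *Estimate.* Compute $\hat r_{ij}(\ell_{k-1})$ for the open units. Let $\hat m$ be the $S$-th largest estimate, and let $w_{k-1}=\sqrt{\kappa/\ell_{k-1}}$.
> 2. *Screen.* Accept the open units with $\hat r_{ij}>\hat m+2w_{k-1}$. Reject those with $\hat r_{ij}<\hat m-2w_{k-1}$.
> 3. *Level.* Accept the open units with index at most $\ell_k$, lowest index first.

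**Cross-epoch budget control.** The levels depend on a target regret $\rho$ and a price scale $u^2$. Put $u_0=(\sqrt\rho/b)^{1/2}$ and use the following values.

| | $\rho$ | $z_1$ | $u$ | $\ell_1$ |
|---|---|---|---|---|
| No hint | $\kappa^{\alpha_J}$ | $\rho^{3/2}/\kappa$ | $\max\{u_0,\hat m\}$, with $\hat m$ from stage 2 | $\lceil\rho b\rceil_g$ |
| Hint | $\kappa^{\beta_J}$ | $\rho/\kappa$ | $\max\{u_0,\sqrt{\tilde\mu}\}$ | $\lceil\rho/u^2\rceil_g$ |

The exponents are defined in Section 4.1. In both cases,
$$z_{k+1}=\frac\rho\kappa\sqrt{z_k},\qquad \ell_k=\lceil\kappa z_k/u^2\rceil_g\quad(2\le k<J),\qquad \ell_J=\infty. \tag{3}$$

**Execution.** Let $J_0=\lceil3\ln L\rceil+2$. Without a cap, take $g=2$ and $J=\min\{K,J_0\}$. Epoch $k$ generates the units accepted in stage $k$.

With a cap, take $g=2N_{\max}$ and $J=J_0$. In each epoch, every prompt generates as many of its outstanding accepted units as the cap permits. Stage $k+1$ is run once $\max_{t\le k}\ell_t/N_{\max}$ epochs have elapsed.

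If $\rho$ or $g/b$ exceeds a small universal constant $\epsilon_0$, the upper bounds below are trivial, and any feasible allocation may be used.

### 4.1. Theoretical Guarantee

Define
$$\alpha_K=\frac{2^K-2}{3\cdot2^{K-1}-1},\qquad \beta_K=\frac{2^K-2}{3\cdot2^{K-1}-2},\qquad \gamma_K=1-\frac1{3-3(2/3)^K}.$$
For $K\ge2$ we have $\gamma_K\le\alpha_K<\beta_K<2/3$, and the first inequality is strict for $K\ge3$. A larger exponent means smaller regret.

| | $K=2$ | $K=3$ | $K=4$ | $K\to\infty$ |
|---|---|---|---|---|
| Preset quotas, bounded $M$: $\gamma_K$ | 2/5 | 10/19 | 38/65 | 2/3 |
| Shared budget: $\alpha_K$ | 2/5 | 6/11 | 14/23 | 2/3 |
| Shared budget with price hint: $\beta_K$ | 1/2 | 3/5 | 7/11 | 2/3 |

**Theorem 1 (main result).** Under Assumption 1,
$$\mathcal R\gtrsim\eta^{\alpha_K}\qquad\text{and}\qquad\mathcal R^{\rm price}\gtrsim\eta^{\beta_K}.$$
If in addition $N_{\max}=\infty$, then $\mathcal R\lesssim L\eta^{\alpha_K}$ and $\mathcal R^{\rm price}\lesssim L\eta^{\beta_K}$.

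**Theorem 2 (per-epoch cap).** Under Assumption 1 with $N_{\max}<\infty$,
$$\eta^{2/3}\lesssim\mathcal R\lesssim L\Big(\eta^{2/3}+\frac{N_{\max}}{KN}\Big).$$
If $N_{\max}=2N$, then also $\mathcal R\gtrsim1/K$.

**Corollary 1.** Fix $\lambda>0$ and positive integers $N$ and $N_{\max}\ge2N$. Let $M\ge2$ and $\eta=4\lambda/(KN)$. As $K\to\infty$,
$$\mathcal R=\Omega(K^{-2/3})\qquad\text{and}\qquad\mathcal R=O\big(K^{-2/3}\ln(MK)\big).$$

This is the objective of Zong et al. (2026b), with one response per allocation unit and a nonbinding round capacity. For stationary binary rewards, their exponent $1/2$ can thus be raised to $2/3$ and no further.

**Theorem 3 (preset quotas).** Let Assumption 1 hold with $N_{\max}=\infty$.

(a) $(\eta/M)^{\gamma_K}\lesssim\mathcal R^{\rm preset}\lesssim L\eta^{\gamma_K}$.

(b) If $M\ge\eta^{-2}$, then $\eta^{\alpha_K}\lesssim\mathcal R^{\rm preset}\le C_KL\eta^{\alpha_K}$, where $C_K$ depends only on $K$.

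Appendices A and B prove Theorems 1 and 2 and Corollary 1. Appendix C proves Theorem 3.

## 5. Conclusion

Under Assumption 1, learning the reward variances costs order $\eta^{2/3}$ per prompt in the worst case, however many epochs are available. Without a cap, $O(\log L)$ epochs suffice to come within a factor $O(L)$ of this limit. With a fixed number of epochs, the exponent depends on whether the price is known. When there are few prompts, it also depends on whether spending can respond to the data.

**Limitations.** The pass rates are fixed, so the results do not model policy drift. They concern the allocation objective and make no claim about downstream accuracy. A factor $L$ separates the bounds. Apart from Corollary 1, we do not treat $\eta b<1$. The exact rates for intermediate caps, and for preset quotas with intermediate $M$, remain open. The lower bound $\eta^{\alpha_K}$ requires each epoch to be planned at its start. If a scheduler may also use the outcomes of other prompts in the current epoch, our proof gives the lower bound $\eta^{\beta_K}$.

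## Appendix A. Proof of the Lower Bounds in Theorems 1 and 2

**Step 1: A family of instances.** Fix $\tau\in(0,1/8]$, and put $c=\tau/b$ and $q=\tau/(\eta b)\le1/8$. All pass rates are taken in $[0,1/2]$. A prompt is *good* if its variance is $q$. It is *$\Delta$-bad*, for $\Delta\in[4\tau,1]$, if its variance is $q(1-\Delta)$.

The first $\lceil M/2\rceil$ prompts are good. The remaining $\lfloor M/2\rfloor\ge M/3$ are *test prompts*. Their types are drawn independently from a prior specified in each step. By (2), it suffices to bound the average of $\mathbb E\Lambda_i$ over the test prompts from below.

Since $KN_{\max}\ge2b$, at least $B$ units have value at least $d(c,2b)$. Fewer than $B$ units have value above $d(c,b)$. Hence
$$c(1-2\tau)\le d(c,2b)\le\mu\le d(c,b)\le c .$$
In particular, the same hint $\tilde\mu=c$ is valid for the whole family.

Apply (2) with $\nu=\mu$. Every unit of a $\Delta$-bad prompt has value at most $c(1-\Delta)$, so
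$$\Lambda_i\ge c\Delta n_i/2. \tag{4}$$
For a good prompt with $n_i\le b/2$, using $d(c,b)\ge c/2$ and $b\ge4$,
$$\Lambda_i\ge\sum_{b/2<j\le b}d(c,b)\big(e^{c(b-j)}-1\big)\ge\frac{c^2}2\cdot\frac{b^2}{16}=\frac{\tau^2}{32}. \tag{5}$$

**Step 2: Change of measure.** Let $p$ and $p'$ be the good and $\Delta$-bad pass rates, with $\Delta\le1/2$. Then $q\Delta=(p-p')(1-p-p')$, and $1-p-p'\ge\sqrt{1-4q}\ge1/\sqrt2$. The $\chi^2$-divergence between the two Bernoulli laws, in either direction, is therefore at most
$$\frac{(p-p')^2}{q(1-\Delta)}\le4q\Delta^2. \tag{6}$$

Fix a test prompt $i$. Let $P_0$ and $P_\Delta$ be the laws conditional on its being good and $\Delta$-bad, respectively. Suppose that an event $E$ is determined by the seed, the outcome sequences of the other prompts, and the first $\lfloor T\rfloor$ outcomes of prompt $i$. Cauchy–Schwarz gives $P_0(E)^2\le P_\Delta(E)(1+4q\Delta^2)^T$. Thus
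$$4q\Delta^2T\le1\quad\Longrightarrow\quad P_\Delta(E)\ge P_0(E)^2/e. \tag{7}$$

**Step 3: The bound $\eta^{2/3}$.** Take $\tau=\eta^{1/3}/8$ and $\Delta=4\tau$. Each test prompt is good or $\Delta$-bad with equal probability. The event $E=\{n_i>b/2\}$ is decided before more than $b/2$ outcomes of prompt $i$ are seen. Also $4q\Delta^2(b/2)=1/16$. With $x=P_0(E)$, inequalities (4), (5) and (7) give
$$\mathbb E\Lambda_i\ge\frac{\tau^2}{64}(1-x)+\frac{\tau^2}{2e}x^2\gtrsim\eta^{2/3}.$$
This holds with or without the hint.

**Step 4: A chain of scales.** Let $a=\beta_K$ if there is a hint, and $a=\alpha_K$ otherwise. Set
$$\tau=\eta^{a/2}/8,\qquad y=\eta^{3a/2-1}=512\tau^3/\eta .$$
If $y<16$, then $\eta^a\lesssim\eta^{2/3}$ and Step 3 suffices. Assume $y\ge16$, and define
$$T_k=\frac b2\,16^{K-k}y^{1-2^{K-k}}\quad(0\le k\le K),\qquad \Delta_k=4\tau\,4^{k-K}y^{2^{K-k}-1}\quad(1\le k\le K).$$
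The $T_k$ are nondecreasing, with $T_K=b/2$. The $\Delta_k$ are nonincreasing, with $\Delta_K=4\tau$. Substitution gives
$$4q\Delta_k^2T_{k-1}=1,\qquad c\Delta_kT_k/2=4^{K-k}\tau^2. \tag{8}$$

- If $a=\beta_K$, then $y^{2^{K-1}-1}=\eta^{-a/2}$. Hence $\Delta_1=4^{1-K}/2\le1/2$. Set $k_0=1$.
- If $a=\alpha_K$, then $y^{2^{K-1}-1}=\eta^{-a}$. Hence $T_1=16^{K-1}\eta^ab/2$ and $qT_1=16^{K-2}y\ge1$, so $\Delta_2\le1/2$ by (8). Set $k_0=2$.

Make each test prompt $\Delta_k$-bad with probability $2^{k-K-2}$, for $k_0\le k\le K$. Otherwise it is good, which has probability at least $1/2$.

Fix a test prompt $i$, and let $n_i^k$ be its total after epoch $k$. Define
$$E_k=\{n_i^{k-1}\le T_{k-1},\ n_i^k>T_k\},\qquad x_{i,k}=P_0(E_k),\qquad s=\sum_{k\ge k_0}x_{i,k}.$$
The event $E_k$ depends on prompt $i$ only through its first $\lfloor T_{k-1}\rfloor$ outcomes. Therefore (4), (5), (7) and (8) yield
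$$\mathbb E\Lambda_i\ge\frac{\tau^2}{64}P_0(n_i\le b/2)+\frac{\tau^2}{4e}\sum_{k\ge k_0}2^{K-k}x_{i,k}^2\ \ge\ \frac{\tau^2}{64}\Big(P_0(n_i\le b/2)+s-\frac14\Big).$$
The second inequality uses $\sum_k2^{K-k}x_{i,k}^2\ge s^2/2$, by Cauchy–Schwarz, and then $s^2\ge s-1/4$.

If $n_i>b/2$, then $E_k$ occurs for the first $k$ with $n_i^k>T_k$. Consequently,
$$\mathbb E\Lambda_i\ge\frac{\tau^2}{64}\Big(\frac34-\mathbf 1\{k_0=2\}\,x_{i,1}\Big). \tag{9}$$
For $k_0=1$, this proves $\mathcal R^{\rm price}\gtrsim\eta^{\beta_K}$. So far we have used only that each prompt is sampled in at most $K$ groups.

**Step 5: The first epoch without a hint.** Let $a=\alpha_K$. The number $x_{i,1}=\Pr(N_{i,1}>T_1)$ is the same on every instance, because epoch 1 depends only on the seed. If its average over the test prompts is at most $1/2$, then (9) gives $\mathcal R\gtrsim\eta^{\alpha_K}$.

Otherwise, keep this value of $T_1$ and switch to the instance of Step 1 with $\tau=1/8$ in which every test prompt is $1$-bad. By (4), $\Lambda_i\ge N_{i,1}/(16b)$. The average of $\mathbb E\Lambda_i$ over the test prompts is then at least $T_1/(32b)\ge\eta^{\alpha_K}/4$. This proves the lower bounds of Theorem 1.

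**Step 6: The cap $N_{\max}=2N$.** Each prompt now has exactly $2b$ units. Take $\tau=1/16$ and keep the first $\lceil M/2\rceil$ prompts good. Give each test prompt the rate $c_i=0$ or $c_i=2c$ with equal probability.

At most $B$ units have value above $c$, and at least $B$ have value at least $c/2$. So (2) applies with $\nu=\min\{\mu,c\}\in[c/2,c]$.

If $c_i=0$, then $\Lambda_i\ge cN_{i,1}/2$. If $c_i=2c$, every unit of prompt $i$ is worth at least $2ce^{-1/4}\ge3c/2$, and at least $2N-N_{i,1}$ of them are never generated. Then $\Lambda_i\ge c(2N-N_{i,1})/2$. Since $N_{i,1}$ is independent of the type, $\mathbb E\Lambda_i\ge cN/2=1/(32K)$. Together with Step 3, this proves the lower bounds of Theorem 2. ∎

## Appendix B. Proof of the Upper Bounds in Theorems 1 and 2

**Step 1: Proof of Lemma 1.** The number $\sqrt{d(s^2,j)}$ is the $L^2[j-1,j]$ norm of $t\mapsto se^{-s^2t/2}$. The derivative of this function in $s$ is $(1-s^2t)e^{-s^2t/2}$, which has absolute value at most one. Hence $|\hat r_{ij}-r_{ij}|\le|\sqrt{\hat c_i}-\sqrt{c_i}|$ for every $j$.

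For the mean $\hat\theta$ of $n$ independent Bernoulli$(\theta)$ variables, Chernoff's bound gives $\Pr(n\,\mathrm{kl}(\hat\theta,\theta)\ge x)\le2e^{-x}$. The KL divergence dominates the squared Hellinger distance, so $\mathrm{kl}(\hat\theta,\theta)\ge(\hat\theta^{1/2}-\theta^{1/2})^2$. Take $n=\ell/2$, $\theta=2q_i$ and $x=3L$. Then $|\sqrt{\hat c_i(\ell)}-\sqrt{c_i}|\le\sqrt{\kappa/\ell}$, except with probability $2(\eta/M)^3$.

The interval $[\eta b,B]$ contains at most $1+\log_2(M/\eta)\le M/\eta$ levels. A union bound over levels and prompts proves the lemma.

The complement of $\mathcal E$ contributes at most $\eta$ to the expected regret per prompt.

**Step 2: Feasibility.** Assume $\rho\le\epsilon_0$ and $g/b\le\epsilon_0$. Then $\kappa\le\rho^{3/2}$ and $\ell_1\le b/2$. The following facts hold on every sample path.

Estimated roots are nonincreasing in the index. So the accepted units of each prompt form an initial segment, followed directly by its open units. Screening accepts fewer than $S$ units and leaves at least $S$ unrejected, so $|A|\le B\le|A|+|O|$ throughout. If the algorithm continues past stage $k$, every prompt with an open unit has at least $\ell_k$ accepted units. In particular, $\ell_k\le B$. Without a cap, the outcomes needed in stage $k+1$ are therefore available.

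With a cap, put $\ell_k^*=\max_{t\le k}\ell_t$. A prompt that is open after stage $k$ had at least $\ell_t^*$ accepted units after each stage $t\le k$. It thus generates $N_{\max}$ rollouts in every epoch until stage $k+1$, when it has $\ell_k^*<KN_{\max}$ outcomes. Every prompt therefore runs at full speed until it reaches its final total, and finishes within $K$ epochs.

By (1), the $S$-th largest true or estimated value is at most $M/S$. In stage 2 we have $S\ge B/2$, so $\hat m^2\le2/b$. Also $\tilde\mu\le2/b$. Thus $u^2\le2/b$ in both cases.

Solving (3) gives $z_k=(\rho/\kappa)^{2-2^{1-k}}\rho^{2^{-k}}$ without a hint, and $z_k=(\rho/\kappa)^{2-2^{1-k}}$ with one. The choice of $\rho$ then yields, for $1\le k<J$,
$$z_k\ge1,\qquad z_{J-1}=1/\rho,\qquad \ell_k\ge\kappa z_k/u^2\ge\eta b,\qquad w_k\le u/\sqrt{z_k}. \tag{10}$$
So $\mathcal E$ covers every estimate that the algorithm uses. From now on we work on $\mathcal E$.

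**Step 3: The loss in one stage.** Let $V$ be the total value of $A$ plus the sum of the $S$ largest open values. Initially $V=\mathsf{OPT}$, and at the end $V=\mathsf{ALG}$.

**Lemma 2.** Consider a screening with width $w$, and let $m$ be the $S$-th largest true open root before it.

(i) We have $|\hat m-m|\le w$, and the screening does not change $V$. All roots that remain open lie within $3w$ of $\hat m$.

(ii) If the open values differ by at most $D$, then accepting $t\le S$ open units lowers $V$ by at most $tD$.

(iii) If the roots that remain open lie in $[v_-,v_+]$, then their values differ by at most $12v_+w$. If $v_->0$, each prompt has at most $1+12w/v_-^3$ open units.

*Proof.* (i) An order statistic moves by at most $w$ when every entry moves by at most $w$. Accepted units have $r_{ij}>m$, so they belong to every best completion. Rejected units have $r_{ij}<m$, so they belong to none. The remaining units have estimates within $2w$ of $\hat m$.

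(ii) Exchange the accepted units into a best completion one at a time.

(iii) The open roots differ by at most $6w$, which gives the first claim. A prompt with $n\ge1$ open units has $c_i\ge v_-^2$ by (1). Comparing its first and last open roots gives $e^{c_i(n-1)/2}\le1+6w/v_-$. ∎

From now on, $m$ denotes the $S$-th largest open root just after stage 1. At that point $V\ge m^2S+\sum_{i,j}(d_{ij}-m^2)^+$, whereas $\mathsf{OPT}\le m^2B+\sum_{i,j}(d_{ij}-m^2)^+$. Therefore
$$\text{the loss per prompt in stage 1 is at most }m^2\ell_1,\qquad\text{and}\qquad m^2\le2/b. \tag{11}$$

**Step 4: The first stage fixes the price scale.** We show that $m^2\ell_1\lesssim\rho+g/b$. We also show that after the first screening,
$$\text{all open roots are at most }4u,\ \text{ and either }u\le6u_0\text{ or all open roots are at least }u/2. \tag{12}$$

*Without a hint.* By (11), $m^2\ell_1\le4\rho+2g/b$. Moreover, $w_1^2\le\kappa/(\rho b)\le u_0^2$. The open roots thus lie within $3u_0$ of $\hat m$, which gives (12).

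*With a hint.* Here there is no cap and $g=2$. At least $S$ of the $B$ best units are open after stage 1, so $m^2\ge\mu$. We claim that $m^2\le8u^2$.

Put $x=2u^2\ge\max\{\mu,2\sqrt\rho/b\}$ and $\epsilon=\ell_1/b\le3\sqrt\rho$. Suppose that $m^2>4x$. Let $a_i$ count the units of prompt $i$ with value above $4x$. Then $\sum_ia_i\ge(1-\epsilon)B$, and the prompts with $a_i\ge b/4$ contribute at least $B/2$ to this sum. Such a prompt has $a_i\ge2$, so (1) gives
$$2\sqrt\rho\le4xa_i<a_id(c_i,a_i)\le c_ia_ie^{-c_ia_i/2}\le2e^{-c_ia_i/4}.$$
Hence $c_ia_i\le2\ln(1/\rho)$. For small $\epsilon_0$, it follows that
$$c_i\lceil2\epsilon a_i\rceil\le\tfrac1{16}+12\sqrt\rho\ln(1/\rho)\le1 .$$
The next $\lceil2\epsilon a_i\rceil$ units of this prompt therefore have value above $4x/e>x$. In total, at least $(1-\epsilon)B+\epsilon B=B$ units have value above $x\ge\mu$. This contradicts the definition of $\mu$ and proves the claim.

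The claim gives $m^2\ell_1\le16\rho+16g/b$. Next, $w_1\le u\sqrt{\kappa/\rho}\le u\rho^{1/4}$, and the open roots lie within $4w_1$ of $m$. If $u>u_0$, then $m\ge\sqrt\mu\ge u/\sqrt2$. Together with $m\le\sqrt8\,u$, this gives (12) for small $\epsilon_0$.

**Step 5: The remaining stages.** The open set only shrinks, so (12) persists. By Lemma 2(iii) and (10), the open values after the screening of stage $k+1$ differ by at most $48u^2/\sqrt{z_k}$. If $k+1<J$, leveling accepts at most $M\ell_{k+1}$ units. The loss per prompt is at most
$$\frac{48u^2}{\sqrt{z_k}}\Big(\frac{2\kappa z_{k+1}}{u^2}+g\Big)\le96\rho+96g/b .$$

In stage $J$, the open values differ by at most $48u^2\sqrt\rho$. If $u\le6u_0$, we use that at most $B$ units are accepted. The loss per prompt is then at most $48u^2\sqrt\rho\,b\lesssim\rho$. Otherwise Lemma 2(iii) applies with $v_-=u/2$, and each prompt has at most $1+96\sqrt\rho/u^2$ open units. The loss per prompt is then $\lesssim\rho+1/b$.

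Summing over the stages, on $\mathcal E$ we obtain
$$\operatorname{Reg}\lesssim MJ(\rho+g/b). \tag{13}$$

**Step 6: The number of stages.** Let $(a_k)$ be any of the three exponent sequences. We have $2/3-a_J\le(2/3)^J$, which is at most $1/L$ for $J=J_0$. Since $J_0^2L^{2/3}\lesssim L$, it follows that
$$J_0^2\kappa^{a_{J_0}}\lesssim L\eta^{2/3},\qquad J^2\kappa^{a_J}\lesssim L\eta^{a_K}\quad\text{for }J=\min\{K,J_0\}. \tag{14}$$
Without a cap, $g/b\le2\eta$. With a cap, $g/b=2N_{\max}/(KN)$. Substituting into (13) completes the proofs of Theorems 1 and 2. ∎

**Proof of Corollary 1.** For $\lambda\ge1/4$ and large $K$, apply Theorem 2. For smaller $\lambda$, note that the proof of the capped upper bound does not use $\eta b\ge1$. Steps 1–3 of Appendix A use it only to ensure that $b\ge4$ and $q\le1/8$. Here $b=KN$ and $q=\eta^{1/3}/(32\lambda)$, so both conditions hold for large $K$. ∎

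## Appendix C. Proof of Theorem 3

**Step 1: The lower bound in (a).** Put $F_k=(Q_1+\dots+Q_k)/B$, $\eta'=\eta/M$, and $v_k=\max\{1,F_k/\eta'\}$. Then $v_0=1$ and $v_K=1/\eta'$.

Some $k$ satisfies $F_kv_{k-1}^{-2/3}\ge(\eta')^{\gamma_K}$. Otherwise, with $H=(\eta')^{\gamma_K-1}>1$, we would have $v_k<Hv_{k-1}^{2/3}$ for all $k$. This would give $v_K<H^{3-3(2/3)^K}=1/\eta'$.

Fix such a $k$. Use the notation of Appendix A with $\tau=v_{k-1}^{-1/3}/8$ and $\Delta=4\tau$. In instance 1 the first $\lfloor M/2\rfloor$ prompts are good, and in instance 2 the last $\lfloor M/2\rfloor$ are good. All other prompts are $\Delta$-bad. In both instances, $\mu\ge d(c,3b)\ge c(1-3\tau)$. By (2), each unit of quota that is unspent or given to a bad prompt costs at least $c\tau$.

Let $X\in[0,F_kB]$ count the rollouts given to the first $\lfloor M/2\rfloor$ prompts in epochs $1,\dots,k$. The regret is at least $c\tau(F_kB-X)$ in instance 1, and at least $c\tau X$ in instance 2.

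The variable $X$ is determined by the seed and at most $F_{k-1}B\le v_{k-1}\eta b$ observed outcomes. By (6) and the chain rule, the KL divergence between its two laws is at most $64\tau^3v_{k-1}=1/8$. Pinsker's inequality bounds their total variation distance by $1/4$. So the two expected regrets sum to at least
$$\tfrac34c\tau F_kB=\tfrac34M\tau^2F_k\gtrsim M(\eta')^{\gamma_K}.$$

**Step 2: The upper bound in (a).** Take $J=\min\{K,J_0\}$, $g=2$ and $\rho=\kappa^{\gamma_J}$. We may assume $\rho\le\epsilon_0$. Define
$$f_k=\kappa(\rho/\kappa)^{3-3(2/3)^k}.$$
Then $\rho=f_1\le\dots\le f_J=1$ and $f_k(\kappa/f_{k-1})^{2/3}=\rho$.

For $k\le J$, set $Q_k=M\lceil f_kb\rceil_2$, truncated so that the running total $G_k$ never exceeds $B$. Later quotas are zero. Then $G_J=B$ and $G_k\le3Jf_kB$.

Run Algorithm 1 with $\ell_1=\lceil\rho b\rceil_2$ and the following changes. Let $\sigma_1=b$, and for $k\ge2$ let $\sigma_k=S/M$ after the screening of stage $k$. Use the level $\ell_k=\max\{\ell_1,\lceil f_k\sigma_k\rceil_2\}$. After leveling, accept further open units, lowest index first, until $|A|\ge G_k$. In epoch $k$, generate $Q_k$ outstanding accepted units, lowest index first.

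If $G_k=B$, the algorithm ends. Otherwise $Q_k\ge M\ell_k$, so all outcomes needed in the next stage are available. All levels used for estimation lie in $[\eta b,B]$.

In stage $k\ge2$, leveling accepts at most $M(2f_k\sigma_k+2)$ units. The number of further units is at most
$$\big(G_k-(B-M\sigma_k)\big)^+\le M\sigma_kG_k/B\le3Jf_kM\sigma_k.$$

Work on $\mathcal E$. Write $w=w_{k-1}$ and $\sigma=\sigma_k$. Since $\sigma_k\le\sigma_{k-1}$, we have $w^2\sigma\le\kappa/f_{k-1}\le1$. Let $v$ be the largest open root after screening, and let $D$ be the range of the open values. Then $D\le\min\{12vw,\eta/4\}$. There are three cases.

- If $\sigma\le2$, then $D\sigma\le\eta$.
- If $v\le12w$, then $D\sigma\le144w^2\sigma$.
- Otherwise, all open roots are at least $v/2$. Lemma 2(iii) and $S\le|O|$ give $\sigma\le1+96w/v^3$. Hence $v^3\le192w/\sigma$, and $D\sigma\lesssim(w^2\sigma)^{2/3}$.

In every case, $D\sigma\lesssim(\kappa/f_{k-1})^{2/3}$. By Lemma 2(ii), the loss per prompt in stage $k$ is $\lesssim Jf_kD\sigma+\eta\lesssim J\rho$. By (11), the loss per prompt in stage 1 is at most $6\rho$. Thus $\mathcal R^{\rm preset}\lesssim J^2\rho$, and (14) completes the proof of (a).

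**Step 3: Staggered cohorts for (b).** The lower bound follows from $\mathcal R^{\rm preset}\ge\mathcal R$. For the upper bound, we let small cohorts of prompts finish deciding early. Their accepted units then absorb any quota that the other prompts do not need.

We may assume that $\kappa$ is below a small constant depending on $K$, since otherwise the claim is trivial. Take $g=2$. Put $\rho_j=\kappa^{\alpha_j}$ for $1\le j\le K$, so $\rho_1=1$, and let $\rho=\rho_K$. Since $\rho\ge\eta^{2/3}$, we have $M\rho^3\ge1$.

Partition the prompts uniformly at random into cohorts of sizes
$$M_j=\lceil9^{K-j}M\rho/\rho_j\rceil\quad(j<K),\qquad M_K=M-\sum_{j<K}M_j .$$
Then $M_j\rho_j\le2\cdot9^{K-j}M\rho$ for all $j$, and $M_K\ge1$ for small $\kappa$.

Cohort $j$ receives the budget $bM_j$. Cohort 1 accepts $b$ units per prompt at once. Cohort $j\ge2$ runs the $j$-stage algorithm without a hint, with the same $\kappa$, and performs stage $k$ at the start of epoch $k$. For $k<j$, its schedule satisfies
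$$\frac{\kappa z_k}{\rho_j^{3/2}}=\rho_j^{1/2-2^{-k}}\kappa^{2^{1-k}-1}\le\rho_k^{1/2-2^{-k}}\kappa^{2^{1-k}-1}=\frac1{\rho_k}.$$
Since $u^2\ge\sqrt{\rho_j}/b$, its level $\ell_k$ is at most $\lceil b\rho_j/\rho_k\rceil_2\le4b\rho_j/\rho_k$.

Set $Q_k=bM_k$. In epoch $k$, first generate the outstanding accepted units of each cohort $j>k$ whose index is at most that cohort's level $\ell_k$. Their number is at most
$$\sum_{j>k}\frac{4bM_j\rho_j}{\rho_k}\le\frac{9^{K-k}bM\rho}{\rho_k}\le Q_k .$$
Fill the rest of the quota with other accepted units, lowest index first. Enough of them exist, because cohorts $1,\dots,k$ have already accepted $Q_1+\dots+Q_k$ units.

Every cohort thus receives its observations on time, and all accepted units are generated. The event $\mathcal E$ covers all the cohorts. By (13), on $\mathcal E$ the total loss relative to the cohort optima is $\lesssim\sum_jjM_j\rho_j=O_K(M\rho)$.

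**Step 4: The cost of splitting the budget.** Take an optimal allocation and set its entries above $b/\rho$ to zero. This affects at most $M\rho$ prompts, and so loses at most $M\rho$.

Let $X_j$ be the total of the remaining entries in cohort $j$. It is a sum sampled without replacement, with $\mathbb EX_j\le bM_j$ and $\operatorname{Var}X_j\le M_jb^2/\rho$. Multiply the entries of cohort $j$ by $\min\{1,bM_j/X_j\}$ and round down. The result is feasible for the cohort. Since $U_i$ is concave, bounded by one and $\eta$-Lipschitz, the expected loss is at most
$$\frac{\mathbb E(X_j-bM_j)^+}{b}+\eta M_j\le\sqrt{M/\rho}+\eta M_j\le2M\rho .$$

The expected sum of the cohort optima is therefore at least $\mathsf{OPT}-(2K+1)M\rho$. Combining this with Step 3 gives $\mathcal R^{\rm preset}=O_K(\rho)=O_K(L\eta^{\alpha_K})$. ∎
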